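# Stochastic Adaptive Control Beyond Monotone Nonlinearities: A Sharp Threshold for Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameter estimation and adaptive tracking for $x_{t+1}=f(A^*x_t+B^*u_t)+w_{t+1}$ in $\mathbb R^n$. Zhang, Wahlberg and Zhang solved both problems for strongly monotone $f$. We determine how far this hypothesis can be relaxed for methods that, like theirs, access $f$ through evaluations. Let $f$ be bi-Lipschitz with constant 3 and have monotonicity modulus at least $-\epsilon$, where $0\le\epsilon\le10^{-3}$. On a class of stable systems with bounded i.i.d. noise, the number of time steps and evaluations needed to reach a fixed accuracy is $\exp(\Theta(n\epsilon))$ for both problems, up to polynomial factors. Polynomial oracle complexity is therefore possible exactly when $\epsilon=O(\log n/n)$. The lower bound is unconditional and allows evaluations of $f^{-1}$. The matching algorithm uses exhaustive search between evaluations. For $\epsilon$ below an explicit inverse polynomial, we also give a recursive estimator that converges without excitation and is strongly consistent under nearly logarithmic excitation. Under stabilizability, contraction and noise conditions, it yields almost sure stability and tracking.

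**Key words:** Stochastic nonlinear systems, Adaptive control, System identification, Oracle complexity.

## 1 INTRODUCTION

The subject of this paper is the system
$$x_{t+1}=f(A^*x_t+B^*u_t)+w_{t+1},\qquad t\ge0,\tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, noise $w_{t+1}$ and unknown matrices $A^*,B^*$. Zhang, Wahlberg and Zhang (2026) designed a weighted least-squares (WLS) estimator for (1) and proved stability and tracking for the resulting controller. Their estimator evaluates $f$ once per step. Its analysis rests on the inequality
$$\langle f(z)-f(z'),z-z'\rangle\ge\alpha\|z-z'\|^2,\qquad\alpha>0,$$
which makes the prediction residual point toward the true parameter on average.

We ask how small $\alpha$ can be. For bi-Lipschitz maps, the critical value is negative and has order $(\log n)/n$.

### 1.1 Related literature

For linear regression under feedback, Lai and Wei (1982) proved consistency under logarithmic excitation, and Guo (1996) proved that WLS converges without any excitation. Monotone nonlinearities were exploited by Kakade et al. (2011), Juditsky and Nemirovski (2019) and Juditsky et al. (2023). Zhu, Lee and Xie (2025) replace monotonicity by a growth condition toward the true parameter. No such condition is assumed here.

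Li (2026) removes monotonicity from self-tuning regulation by approximately minimizing a nonconvex least-squares criterion over the whole parameter set. That work bounds the regret. Our question is how many model evaluations any method needs.

We use the oracle model of Nemirovski and Yudin (1983). Hiding a direction by concentration of measure is a standard device, used for approximately convex optimization by Singer and Vondrák (2015) and Risteski and Li (2016). Exponential lower bounds are also known for fixed points of slightly expansive maps; see Diakonikolas (2025). Those bounds concern solving an equation. Here $f^{-1}$ is supplied, and the difficulty comes from the interaction of $f$ with the noise.

### 1.2 Main contributions

- We construct stable systems with bi-Lipschitz constant 3 and modulus at least $-\epsilon$ on which estimation and tracking need more than $e^{n\epsilon/50}$ steps or evaluations, whenever $400/n\le\epsilon\le1/4$ (Theorem 2).
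- We match the order of this exponent for $\epsilon\le10^{-3}$ on the same class, using polynomially many time steps and unrestricted arithmetic (Theorems 1 and 3).
- For bi-Lipschitz maps and inverse-polynomial $\epsilon$, including $\epsilon=0$, we give a recursive estimator with the three convergence properties that Zhang et al. obtain from strong monotonicity. Stability and tracking follow under Assumption 3 below (Theorems 4 and 5).

Section 2 sets up the problems. Section 3 determines their complexity, Section 4 treats the recursive method, and Section 5 concludes. Proofs are in the appendices.

**Notations.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Put $d=n+m$, $\theta^*=[A^*,B^*]^\top$, $\phi_t=[x_t^\top,u_t^\top]^\top$ and $z_t=\theta^{*\top}\phi_t$. Projection onto the centered ball of radius $r$ is written $[\cdot]_r$. The symbol poly denotes a universal polynomial.

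## 2 Preliminaries and Problem Formulation

**Assumption 1.** For known $\epsilon\ge0$ and $\kappa\ge1$, the map $f$ belongs to the class $\mathcal M(\epsilon,\kappa)$ defined by
$$\kappa^{-1}\|z-z'\|\le\|f(z)-f(z')\|\le\kappa\|z-z'\|,\qquad\langle f(z)-f(z'),z-z'\rangle\ge-\epsilon\|z-z'\|^2\tag{2}$$
for all $z,z'$.

By invariance of domain, such a map is a bijection of $\mathbb R^n$.

**Assumption 2.** The sequences $\phi_t,w_t$ are adapted to a filtration $\{\mathcal F_t\}$. For constants $\sigma,D\ge1$, with $D$ known,
$$\mathbb E[w_{t+1}\mid\mathcal F_t]=0,\qquad\mathbb E[\|w_{t+1}\|^2\mid\mathcal F_t]\le\sigma^2,\qquad\|\theta^*\|_F\le D.$$

### 2.1 Examples

**Example 1 (Strongly monotone maps).** Every unbounded map admitted by Zhang et al., such as the leaky ReLU, lies in some $\mathcal M(0,\kappa)$. Their bounded activations, such as tanh, are outside our scope.

**Example 2 (Twists).** Let $p,v$ be orthonormal and $0\le\epsilon\le1/4$. Identify their span with $\mathbb C$ by $p=1$, $v=i$, and write points as $(\zeta,\xi)$ with $\xi$ orthogonal to this plane. Define
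$$F_{p,v}(\zeta,\xi)=(e^{i\omega}\zeta,\xi),\qquad\omega=\Big(\frac\pi2-\max\Big\{\frac{2\sqrt\epsilon\,\|\xi\|}{|\zeta|},\ \log|\zeta|\Big\}\Big)_+,\tag{3}$$
with $\omega=0$ when $\zeta=0$. This is a localized version of the classical logarithmic spiral map (John, 1961).

**Lemma 1.** *The twist lies in $\mathcal M(\epsilon,3)$ and sends $p$ to $v$. If $\epsilon>0$, both it and its inverse equal the identity outside*
$$\big\{y:\ \|y\|<5/\sqrt\epsilon,\quad\langle y,p\rangle^2+\langle y,v\rangle^2>\epsilon\|y\|^2\big\}.\tag{4}$$

Thus a quarter turn can be hidden from all but a fraction $e^{-\Omega(n\epsilon)}$ of directions, at a cost of only $\epsilon$ in monotonicity.

### 2.2 Problem formulation

A control design mechanism assigns a feedback law $\pi_\theta$ to each $\theta$ in a set $\Theta$. Let $x_t^*$ solve (1) under $u_t^*=\pi_{\theta^*}(x_t^*)$, with the same initial state and noise. The tracking error is
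$$J_T=\frac1T\sum_{t=1}^T\big(\|x_t-x_t^*\|^2+\|u_t-u_t^*\|^2\big).$$

To isolate the role of monotonicity, we use a class in which stability and excitation cause no difficulty. Let $\mathcal S(n,\epsilon)$ consist of the systems and mechanisms such that:

- $1\le m\le n$, $x_0=0$, $f\in\mathcal M(\epsilon,3)$ and $f(0)=0$;
- $\theta^*\in\Theta=\{[A,B]^\top:\|A\|\le1/10,\ \|B\|\le2\}$;
- the noise is i.i.d. and centered, with $\|w_t\|\le n$ and covariance at least $I/2$;
- $\pi_\theta(0)=0$ and $\|\pi_\theta(x)-\pi_{\theta'}(x')\|\le\|x-x'\|/10+\|\theta-\theta'\|\|x\|$ on $\Theta$.

In this class every law $\pi_\theta$ makes the closed loop a contraction with factor $0.9$.

An *oracle algorithm with budget $Q$* is a randomized causal rule that knows $m$ and $\pi$, controls the system for at most $Q$ steps, and evaluates $f$ or $f^{-1}$ at no more than $Q$ adaptively chosen points. Its memory and arithmetic are unrestricted.

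**Problem 1.** Return $\hat\theta$ with $\|\hat\theta-\theta^*\|\le1/40$.

**Problem 2.** Achieve $J_T\le1/1600$ for some $1\le T\le Q$.

Let $\mathcal C_j(n,\epsilon)$ be the least budget $Q\ge1$ with which one algorithm solves Problem $j$ with probability at least $2/3$ on every member of $\mathcal S(n,\epsilon)$.

## 3 Oracle complexity

**Theorem 1.** *There is an absolute constant $C$ such that, for $n\ge2$, $0\le\epsilon\le10^{-3}$ and $j=1,2$,*
$$e^{n\epsilon/50-8}\le\mathcal C_j(n,\epsilon)\le n^Ce^{1000n\epsilon}.$$
*For a sequence $\epsilon_n$ in this range, $\mathcal C_j(n,\epsilon_n)$ is polynomially bounded if and only if $\epsilon_n=O(\log n/n)$.*

### 3.1 Lower bound

**Theorem 2.** *Let $400/n\le\epsilon\le1/4$. For every oracle algorithm with budget $Q\le e^{n\epsilon/50}$, there is a member of $\mathcal S(n,\epsilon)$ on which, with probability at least $1-5e^{-n\epsilon/50}$,*
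$$\|\hat\theta-\theta^*\|>\frac1{40}\qquad\text{and}\qquad\min_{1\le T\le Q}J_T>\frac1{1600}.$$
*This holds even if the noise law, $B^*$, and all but one column of $A^*$ are given.*

The map used in the proof has exponentially many disjoint twists. At each step the noise sends the system to a new one, which replaces the unknown vector by an unrelated random vector. The trajectory then carries no information about the unknown vector, and locating a twist takes exponentially many evaluations. These systems satisfy Assumptions 2–5 of Zhang et al.; only their monotonicity condition fails.

### 3.2 A matching algorithm

Suppose $\epsilon\le1/(288\kappa)$, and put
$$k=\max\{1,\lceil288\kappa n\epsilon\rceil\},\qquad\tau^2=k/(8n).$$
Split the coordinates into $\lceil n/k\rceil$ blocks of size at most $k$. Choose a maximal 1-separated subset of the unit sphere of each block, and let $\Omega$ be their union. Some block carries a fraction at least $k/(2n)$ of the squared norm of any vector. Therefore
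$$|\Omega|\le n3^k,\qquad\max_{e\in\Omega}\langle e,z\rangle\ge\tau\|z\|\quad\text{for all }z.\tag{5}$$

Fix $h>0$. For $z,y\in\mathbb R^n$ let $s=\|z-f^{-1}(y)\|$. If $s\le h$, set $\Gamma(z,y)=0$. Otherwise let $e$ be the first maximizer of $\langle e,z-f^{-1}(y)\rangle$ in $\Omega$, let $r$ be the integer power of two in $(\tau s/(4\kappa),\tau s/(2\kappa)]$, and set
$$z'=f^{-1}(y+re),\qquad\Gamma(z,y)=\frac{z-z'}{\|z-z'\|}.$$

**Lemma 2.** *Under Assumption 1 with $\epsilon\le1/(288\kappa)$, all $z,y$ satisfy*
$$\langle f(z)-y,\Gamma(z,y)\rangle\ge\frac{\|z-f^{-1}(y)\|-h}{192\kappa n}.$$

This inequality takes the place of strong monotonicity. For fixed $y$, one table of values $f^{-1}(y+re)$ determines $\Gamma(z,y)$ for every $z$. All candidate parameters can therefore be tested with the same evaluations. We use these tests in a boosting scheme of the type studied by Trevisan, Tulsiani and Vadhan (2009).

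**Algorithm 1.** The inputs are the data $(\phi_t,x_{t+1})_{t=1}^T$, a bound $L\ge1$ and an accuracy $\eta\in(0,1)$.

*Initialization.* Set $h=\eta/(4000\kappa nDL)$, $S=\lceil(\kappa DL/h)^2\rceil$ and $y_t=f(0)$ for all $t$. Take an $h/(\kappa L)$-net $\mathcal N$ of $\{\|\theta\|_F\le D\}$ with at most $(3\kappa DL/h)^{nd}$ points.

*Update.* Repeat at most $S$ times. Look for $\theta\in\mathcal N$ with
$$\frac1T\sum_t\langle x_{t+1}-y_t,\Gamma(\theta^\top\phi_t,y_t)\rangle>2h.\tag{6}$$
Stop if there is none. Otherwise replace each $y_t$ by $y_t+h\Gamma(\theta^\top\phi_t,y_t)$.

*Output.* Return a minimizer $\hat\theta\in\mathcal N$ of $\sum_t\|\theta^\top\phi_t-f^{-1}(y_t)\|$.

**Theorem 3.** *Suppose Assumptions 1–2 hold, $\epsilon\le1/(288\kappa)$, and $\|\phi_t\|,\|w_t\|\le L$. There is $P=\mathrm{poly}(d,\kappa,D,L,1/\eta)$ such that, for each $T\ge P$, Algorithm 1 makes at most $TPe^{317\kappa n\epsilon}$ evaluations and, with probability at least $0.9$,*
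$$\frac1T\sum_{t=1}^T\|(\hat\theta-\theta^*)^\top\phi_t\|^2\le\eta.$$

**Remark 1.** Polynomially many observations suffice, so the exponential cost in Theorem 1 lies in the evaluations. The search over $\mathcal N$ takes exponential time. Section 4 avoids this search for smaller $\epsilon$.

## 4 Recursive Estimation and Adaptive Control

Throughout this section,
$$\nu=(1600nd\kappa^4)^{-1},\qquad K=10n\kappa^3/\nu,\qquad\epsilon\le\nu^2.\tag{7}$$

No constant matrix gain can restore strong monotonicity, even for $\epsilon=0$. Indeed, two disjoint planar twists can turn the same displacement in opposite directions. We instead compute a local gain from symmetric sample points, as in unscented filtering (Julier and Uhlmann, 2004).

### 4.1 Parameter estimation algorithm

For a center $\hat z$ and radius $R>0$, let $\bar f$ be the mean of the $2n$ values $f_{\pm i}=f(\hat z\pm\nu Re_i)$, where $e_i$ are the coordinate vectors. Let $Z$ have columns $(f_{+i}-f_{-i})/(2\nu R)$, and put
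$$M=2\kappa^2(4n\kappa\nu^{-1}I-Z).$$

**Lemma 3.** *Under Assumption 1 and (7), $\|M\|\le K$. For $\|\Delta\|\le R$, the vector $\psi=f(\hat z+\Delta)-\bar f$ satisfies*
$$\|\psi\|\le2\kappa R,\qquad\langle M\psi,\Delta\rangle\ge\|\Delta\|^2-\frac{R^2}{32d}.$$

The algorithm has two stages. The first maintains an ellipsoid, inflating it slightly to absorb the last term above, as in the shallow-cut ellipsoid method. It produces estimates $\zeta_t$ of $z_t$. The second applies Guo's linear WLS to these estimates, with the inner-set projection of Zhang et al. Regressing on another method's predictions follows Abbasi-Yadkori, Pál and Szepesvári (2012).

Let $\Theta$ now be any known closed convex set, possibly the whole space, that contains the Frobenius ball of known radius $\varrho>0$ about $\theta^*$. Let $\Theta_0$ be the closed convex set of centers of all such balls inside $\Theta$. Fix $\delta\in(0,1]$ and $H\ge32$, and define
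$$r_t=\sum_{s\le t}\|\phi_s\|^2,\qquad\ell_t=\log(e+2D^2r_t),\qquad\mu_t=\ell_t^{1+\delta}.$$
Epoch $k\ge1$ consists of the times with $2^{k-1}\le\ell_t<2^k$.

**Algorithm 2.**

*Initialization.* Take $P_0=I$ and $\hat\theta_0\in\Theta$ with $\|\hat\theta_0\|_F\le D$. At the first time of each epoch, reset $\check\theta_t=0$ and $G_t=I/(2D^2)$. Steps with $\phi_t=0$ make no update and have $\zeta_t=0$.

*Stage 1.* In epoch $k$, set
$$R_t=(\phi_t^\top G_t^{-1}\phi_t)^{1/2},\qquad b_t=\frac1{Hk^2(1+R_t^2)},\qquad q_t=b_tR_t^2.$$
Compute $\bar f_t,M_t$ with center $\check\theta_t^\top\phi_t$ and radius $R_t$. Then set
$$U_t=b_tR_tM_t(x_{t+1}-\bar f_t),\qquad\bar U_t=[U_t]_{1/(32k)},$$
$$\check\theta_{t+1}=\check\theta_t+\frac{G_t^{-1}\phi_t\bar U_t^\top}{(1+q_t)R_t},\qquad G_{t+1}=\Big(1-\frac{q_t}{4d}\Big)(G_t+b_t\phi_t\phi_t^\top).$$
If $R_t\le1$, let $z=\check\theta_t^\top\phi_t$. Otherwise find $z$ with $\|f(z)-x_{t+1}\|\le1$. Put $\zeta_t=[z]_{D\|\phi_t\|}$.

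*Stage 2.* Set
$$\theta'=\hat\theta_t+\frac{P_t\phi_t(\zeta_t-\hat\theta_t^\top\phi_t)^\top}{\mu_t+\phi_t^\top P_t\phi_t},\qquad P_{t+1}^{-1}=P_t^{-1}+\frac{\phi_t\phi_t^\top}{\mu_t}.$$
If $\theta'\in\Theta$, take $\hat\theta_{t+1}=\theta'$. Otherwise project $\theta'$ onto $\Theta_0$ in the norm $\|P_{t+1}^{-1/2}\cdot\|_F$.

The recursion stores $O(d^2)$ numbers. Each step uses $2n$ evaluations of $f$ and at most one approximate inversion. The latter takes $O(\kappa^4\log(2\kappa+\|x_{t+1}-f(0)\|))$ further evaluations of $f$ (Appendix E).

### 4.2 Convergence analysis

**Theorem 4.** *Under Assumptions 1–2 and (7), for any adapted inputs there is an almost surely finite $\Xi$ such that, almost surely:*

*(i) $\hat\theta_t$ converges, and the projection in Stage 2 is used finitely often;*

*(ii) the prediction errors satisfy*
$$\sum_{t\ge0}\frac{\|(\theta^*-\hat\theta_t)^\top\phi_t\|^2}{\mu_t+\phi_t^\top P_t\phi_t}\le4\Xi;$$

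*(iii) for every $t$,*
$$\|\hat\theta_{t+1}-\theta^*\|_F^2\le\frac{\Xi\,\ell_t^{1+\delta}}{\lambda_{\min}\big(\sum_{s\le t}\phi_s\phi_s^\top\big)}.$$

*If $H=H_0:=2432dK^2(4\kappa^2+\sigma^2)$, then $\Xi\le\mathrm{poly}(d,\kappa,\sigma,D,1/\delta)$ with probability at least $0.9$.*

**Remark 2.** These are the three conclusions of Theorem 1 of Zhang et al., with the same power of the logarithm. Here the regressors in (iii) are not normalized, and the inputs need no growth condition.

### 4.3 Adaptive stabilization and tracking

We use versions of the control assumptions of Zhang et al., with the gain measured in $\ell_2$.

**Assumption 3.** The set $\Theta$ is compact, and the following hold.

(a) For some $L_\pi$, $\|\pi_\theta(x)-\pi_{\theta'}(x')\|\le L_\pi(\|x-x'\|+\|\theta-\theta'\|\|x\|)$ on $\Theta$.

(b) For each $\theta=[A,B]^\top\in\Theta$, solutions of $x_{t+1}=f(Ax_t+B\pi_\theta(x_t))+w_{t+1}$ satisfy $\sum_{s\le t}\|x_s\|^2\le c_\theta\sum_{s\le t}\|w_s\|^2+c'_\theta(x_0)$ for every sequence $w$.

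(c) For $\theta=\theta^*$, two solutions driven by any common sequence $w$ satisfy $\|x_t-x'_t\|\le c_0\rho_0^t\|x_0-x'_0\|$, with fixed $c_0$ and $\rho_0\in(0,1)$.

(d) For some $\gamma>2$ and $\sigma_0>0$, almost surely $\sup_t\mathbb E[\|w_{t+1}\|^\gamma\mid\mathcal F_t]<\infty$ and $\mathbb E[w_{t+1}w_{t+1}^\top\mid\mathcal F_t]\succeq\sigma_0I$.

Let $\chi_t$ be uniform on $\{\pm1\}^m$ and independent of $(\mathcal F_{t-1},w_t)$. Apply
$$u_t=\pi_{\hat\theta_t}(x_t)+(t+1)^{-1/4}\chi_t.\tag{8}$$

**Theorem 5.** *Under Assumptions 1–3 and (7), the control (8) with Algorithm 2 gives, almost surely,*
$$\sum_{s\le t}\|\phi_s\|^2=O(t),\qquad\|\hat\theta_t-\theta^*\|^2+J_t=O\big(t^{-1/2}(\log t)^{1+\delta}\big).$$

## 5 Conclusions

On the stable bi-Lipschitz class $\mathcal S(n,\epsilon)$ with $\epsilon\le10^{-3}$, estimation and tracking have polynomial oracle complexity exactly when $\epsilon=O(\log n/n)$. In the narrower range (7), a recursive method suffices. Two questions remain open. We do not know whether polynomial running time is possible all the way to the threshold. The lower bound also does not address algorithms that exploit an explicit formula for $f$.

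## A Proof of Lemma 1

Let $r=|\zeta|$. Write a displacement as $h=(h_1,h_2,h')$, with $h_1$ radial, $h_2$ tangential and $h'$ orthogonal to the plane. Where $\omega$ is smooth and positive,
$$r\,d\omega=ch_1+\langle g,h'\rangle,\qquad c\in\{-1,\ \pi/2-\omega\},\quad\|g\|\le2\sqrt\epsilon.$$
The derivative of $F=F_{p,v}$ adds $r\,d\omega$ to $h_2$ and then rotates the plane by $\omega$. Its norm is at most $1+\sqrt{\pi^2/4+1}<3$. The same holds for $F^{-1}$, which is (3) with angle $-\omega$. Moreover,
$$\langle DF\,h,h\rangle=(h_1^2+h_2^2)\cos\omega+(r\,d\omega)(h_2\cos\omega-h_1\sin\omega)+\|h'\|^2.$$

Completing the square in $h_2$ bounds the terms without $h'$ below by
$$[(1-c^2/4)\cos\omega-c\sin\omega]h_1^2.$$
The bracket is nonnegative for $c=-1$. For $c=\pi/2-\omega$ it equals $(1-c^2/4)\sin c-c\cos c$, which is nonnegative because $c\cot c\le1-c^2/3$ on $(0,\pi/2]$. The remaining terms are at least
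$$\|h'\|^2-2\sqrt\epsilon\,\|h'\|\sqrt{h_1^2+h_2^2}\ge-\epsilon\|h\|^2.$$

Both maps are continuous, locally Lipschitz off the codimension-two set $\{\zeta=0\}$, and smooth off a null set. Integrating along almost every segment and using continuity gives (2).

At $p$ the angle is $\pi/2$, so $F(p)=v$. If $\omega>0$, then $r<e^{\pi/2}<5$ and $\epsilon\|\xi\|^2<\pi^2r^2/16$. Hence $\epsilon(r^2+\|\xi\|^2)<(1/4+\pi^2/16)r^2<r^2$, which gives (4). ∎

## B Proof of Theorem 2

Put $m=N=\lfloor n/3\rfloor$. Then $N\ge533$, $N\ge0.32n$, $N\epsilon\ge128$ and $Q\le e^{N\epsilon/16}\le e^{N/64}$. Split vectors into blocks $x=(x^1,x^2,x^3)$ of sizes $N,N,n-2N$.

**Step 1: the noise.** There is a set $\mathcal A\subset\{\pm1\}^N$ of size $2^l$, $l=\lfloor N/8\rfloor$, with pairwise distances at least $\sqrt N$, whose uniform law is centered with identity covariance.

To see this, draw $g_1,\dots,g_N$ independently and uniformly from $\mathbb F_2^l$, and take the words $((-1)^{\langle b,g_i\rangle})_{i\le N}$ for $b\in\mathbb F_2^l$. By Hoeffding's inequality and a union bound, with probability at least $1-2^le^{-N/8}-N^22^{-l}>0$, every word with $b\ne0$ has at least $N/4$ minus signs and the $g_i$ are distinct and nonzero. These properties give the claim.

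Take the three noise blocks independent. Let $a_t=w_t^1$ be uniform on $\mathcal A$, let $w_t^2$ be standard Gaussian conditioned on $\|w_t^2\|\le N$, and let $w_t^3$ consist of independent uniform signs. Then $\|w_t\|\le n$. The second block is rotation invariant, and the Gaussian fourth moment gives $\mathbb E\|w_t^2\|^2\ge N-N(N+2)/N^2\ge N/2$. So the covariance is at least $I/2$.

**Step 2: the system.** Draw $p$ and $v_a$, $a\in\mathcal A$, independently and uniformly from the unit sphere of $\mathbb R^N$. Write $s(a)$ for the first coordinate of $a$.

In the ball of radius $\sqrt N/2$ about $(0,a)\in\mathbb R^{2N}$, let $F$ be the twist centered there that sends the displacement $(s(a)p,0)$ to $(0,v_a)$. Elsewhere let $F$ be the identity. These open balls are disjoint, and $5/\sqrt\epsilon<\sqrt N/2$. Hence $F$ agrees locally with a single twist or the identity, and likewise for $F^{-1}$. Subdividing segments shows that $F\in\mathcal M(\epsilon,3)$. Define
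$$f(z)=\big(F(20z^1,20z^2)/20,\ z^3\big),$$
$$A^*x=\tfrac1{20}\big(s(x^1)p,\ x^1,\ 0\big),\qquad B^*u=(0,0,u),\qquad\pi_\theta(x)=(Ax)^1,$$
padding $u$ with zeros if needed. Since $\|A^*\|=\sqrt2/20$ and $f(0)=0$, this is a member of $\mathcal S(n,\epsilon)$.

We have $x_1=(0,0,u_0)+w_1$. By induction, for every input sequence and $t\ge1$,
$$x_{t+1}=\big(a_{t+1},\ a_t/20+Y_t,\ u_t+w_{t+1}^3\big),\qquad Y_t=v_{a_t}/20+w_{t+1}^2.\tag{9}$$
In particular, $u_t^*=s(a_t)p/20$.

**Step 3: reduction to estimating $p$.** Let $\hat p_0$ be 20 times the first block of the first column of $\hat A$. For $1\le T\le Q$ let $\hat p_T=(20/T)\sum_{t=1}^Ts(a_t)u_t$. Then
$$\|\hat p_0-p\|\le20\|\hat\theta-\theta^*\|,\qquad\|\hat p_T-p\|^2\le400J_T.$$
Success in either problem therefore puts one of these $Q+1$ vectors within $1/2$ of $p$.

**Step 4: an ideal experiment.** Keep the dynamics (9), but answer every evaluation as if $f$ were the identity. The real and ideal runs coincide until a query is moved by $f$ or $f^{-1}$.

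Let $\mathcal G$ be generated by the internal randomness, $w_1^2$, and $(a_t,Y_t,w_t^3)_{t\le Q}$. The ideal run is $\mathcal G$-measurable, and $p$ is independent of $\mathcal G$. We use the standard bounds, for a uniform unit vector $v$, $\|o\|\le1$ and $c>0$,
$$\mathbb Ee^{\langle v,y\rangle}\le e^{\|y\|^2/(2N)},\qquad\mathbb P(\langle v,o\rangle\ge c)\le e^{-Nc^2/2}.\tag{10}$$

Let $E\in\mathcal G$ be the event that $a_1,\dots,a_Q$ are distinct and all $\|Y_t\|\le10\sqrt N$. A union bound and Gaussian concentration give $\mathbb P(E^c)\le Q^22^{-l}+Qe^{-N}$.

On $E$, the conditional law of an unvisited $v_a$ is uniform. For $a=a_t$ it has density proportional to $e^{\langle v,Y_t\rangle/20}$, since $10\sqrt N+1\le N$ makes the truncation inactive. The normalizing constant is at least one by Jensen's inequality. By (10), the density has second moment at most $e^{1/2}<2$ under the uniform law.

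After scaling, the first two blocks of an ideal query lie in at most one ball, whose center $(0,a)$ is $\mathcal G$-measurable. The center itself is not moved. Otherwise let $(o^1,o^2)$ be the unit direction from the center. By (4), the query can be moved only if
$$\langle p,o^1\rangle^2>\epsilon/2\qquad\text{or}\qquad\langle v_a,o^2\rangle^2>\epsilon/2.$$
Given $\mathcal G$, the first event has probability at most $2e^{-N\epsilon/4}$. On $E$, Cauchy–Schwarz bounds the second by $(2\cdot2e^{-N\epsilon/4})^{1/2}$. Their sum is at most $4e^{-N\epsilon/8}$.

Finally, $\|\hat p-p\|\le1/2$ implies $\langle p,\hat p/\|\hat p\|\rangle\ge\sqrt3/2$. For a $\mathcal G$-measurable $\hat p$, this has probability at most $e^{-3N/8}$. The real run thus succeeds with probability at most
$$4Qe^{-N\epsilon/8}+Q^22^{-l}+Qe^{-N}+(Q+1)e^{-3N/8}.$$
The last three terms total at most $e^{-N/64}$, so the sum is at most $5e^{-N\epsilon/16}\le5e^{-n\epsilon/50}$. This is an average over $(p,(v_a))$. Some fixed choice satisfies the same bound. ∎

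## C Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** The case $s\le h$ is immediate. Otherwise $\|z'-f^{-1}(y)\|\le\kappa r\le\tau s/2$. By (5),
$$\langle e,z-z'\rangle\ge\tau s/2,\qquad0<\|z-z'\|\le3s/2.$$
Since $f(z')=y+re$ and $\tau^2\ge36\kappa\epsilon$,
$$\langle f(z)-y,z-z'\rangle\ge r\langle e,z-z'\rangle-\epsilon\|z-z'\|^2\ge\frac{\tau^2s^2}{8\kappa}-\frac94\epsilon s^2\ge\frac{\tau^2s^2}{16\kappa}.$$
Divide by $\|z-z'\|$ and use $\tau^2\ge1/(8n)$. ∎

**Proof of Theorem 3.** Fix a list of at most $S$ net points. Use all but the last for updates and the last for a test. The resulting test vector $\Gamma_t$ is a function of $\phi_t$ alone and has norm at most one. Azuma's inequality and a union bound show that
$$\Big|\frac1T\sum_t\langle w_{t+1},\Gamma_t\rangle\Big|\le h\tag{11}$$
for all lists, except with probability $2S|\mathcal N|^Se^{-h^2T/(2L^2)}$. This is at most $0.1$ once $T$ exceeds a polynomial in the stated quantities. Assume (11).

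The potential $T^{-1}\sum_t\|f(z_t)-y_t\|^2$ starts at most at $(\kappa DL)^2$. By (6) and (11), every update lowers it by more than $2h^2-h^2=h^2$. Hence fewer than $S$ updates occur, and (6) fails for every net point at termination.

Let $\theta^\circ$ be a net point nearest to $\theta^*$. Then $\|f(\theta^{\circ\top}\phi_t)-f(z_t)\|\le h$, so
$$\frac1T\sum_t\langle f(\theta^{\circ\top}\phi_t)-y_t,\Gamma(\theta^{\circ\top}\phi_t,y_t)\rangle\le4h.$$
Lemma 2 gives $T^{-1}\sum_t\|\theta^{\circ\top}\phi_t-f^{-1}(y_t)\|\le769\kappa nh$. The same bound holds for $\hat\theta$, and therefore
$$\frac1T\sum_t\|(\hat\theta-\theta^*)^\top\phi_t\|\le1539\kappa nh.$$
Each summand is at most $2DL$, so the mean square is at most $\eta$.

In every test, $s\le DL+\kappa Sh$. Thus at most $2+\log_2(DL/h+\kappa S)$ values of $r$ can occur. For each round and each $t$, it suffices to evaluate $f^{-1}$ at $y_t$ and at the points $y_t+re$. Since $|\Omega|\le3ne^{317\kappa n\epsilon}$, the evaluation bound follows. ∎

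## D Proof of Theorem 1

The lower bound is trivial for $n\epsilon<400$ and follows from Theorem 2 otherwise.

For the upper bound, apply independent uniform sign vectors as inputs up to time $T_1$. Then $\|x_{t+1}\|\le0.3\|x_t\|+7n$, so $\|x_t\|\le10n$. Theorem 3 applies with $L=11n$ and $D=3\sqrt n$.

For $t\ge1$ we have $\mathbb E[\phi_t\phi_t^\top\mid\mathcal F_{t-1}]\succeq I/2$. Orthogonality of martingale differences and Chebyshev's inequality give $\sum_{t=1}^{T_1}\phi_t\phi_t^\top\succeq T_1I/4$, except with probability $16L^4/T_1$. For $T_1=\mathrm{poly}(n,1/\eta)$ we therefore have $\|\hat\theta-\theta^*\|_F^2\le4\eta$ with probability at least $0.8$. Taking $\eta=1/6400$ solves Problem 1.

For Problem 2, project $\hat\theta$ onto $\Theta$ in Frobenius norm and apply $\pi_{\hat\theta}$ after time $T_1$. Both state trajectories stay in the ball of radius $10n$, and
$$\|x_{t+1}-x_{t+1}^*\|\le0.9\|x_t-x_t^*\|+60n\|\hat\theta-\theta^*\|,$$
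$$\|u_t-u_t^*\|\le0.1\|x_t-x_t^*\|+10n\|\hat\theta-\theta^*\|.$$
Hence $J_T=O(n^2T_1/T+n^2\eta)$ with an absolute constant. Take $\eta=c/n^2$ and $T=\lceil n^2T_1/c\rceil$ for a small absolute $c$. ∎

## E Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** Put $\rho=\nu R$. The bounds on $M$ and $\psi$ follow from $\|Z\|\le\kappa\sqrt n$ and $\|\bar f-f(\hat z)\|\le\kappa\rho$.

Apply (2) to $\hat z+\Delta$ and $\hat z\pm\rho e_i$. Since $\|f_{\pm i}-\bar f\|\le2\kappa\rho$ and $4\epsilon R^2\le4\rho^2$,
$$c_{\pm i}:=\pm\rho\psi_i+\langle f_{\pm i}-\bar f,\Delta\rangle\le g:=\langle\psi,\Delta\rangle+6\kappa\rho^2.$$
The $2n$ numbers $c_{\pm i}$ sum to zero. Thus $g\ge0$, and their absolute values sum to at most $4ng$. Also $c_{+i}-c_{-i}=2\rho(\psi+Z^\top\Delta)_i$, so $\|\psi+Z^\top\Delta\|\le2ng/\rho$. It follows that
$$-\langle Z\psi,\Delta\rangle=\|\psi\|^2-\langle\psi,\psi+Z^\top\Delta\rangle\ge\|\psi\|^2-4n\kappa g/\nu.$$
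Using $\|\psi\|^2\ge\|\Delta\|^2/(2\kappa^2)-\kappa^2\rho^2$, we obtain
$$\langle M\psi,\Delta\rangle\ge2\kappa^2\big(\|\psi\|^2-24n\kappa^2\nu R^2\big)\ge\|\Delta\|^2-50n\kappa^4\nu R^2.$$
By (7), $50n\kappa^4\nu=1/(32d)$. ∎

**Proof of Theorem 4.**

*Step 1: total gain in an epoch.* Since $q_t\le1/32$, each update increases $\log\det G_t$ by
$$\log(1+q_t)+d\log(1-q_t/(4d))\ge q_t/2.$$
Also $G_{t+1}\preceq((2D^2)^{-1}+r_t)I$. Therefore
$$\sum_{t\in\text{epoch }k}q_t\le2^{k+1}d.\tag{12}$$

*Step 2: the ellipsoid retains $\theta^*$.* Fix $k$ with $Hk\ge H_0$. Put $\lambda=8k$ and $\beta=K^2(4\kappa^2+\sigma^2)/(Hk^2)$, so that $19\lambda\beta\le1/(16d)$.

Let $V_t=\|G_t^{1/2}(\theta^*-\check\theta_t)\|_F^2$, which is at most $1/2$ when the epoch starts. Consider a step with $V_t\le1$. We drop the index $t$ and take expectations given $\mathcal F_t$. The vector $\xi=(\theta^*-\check\theta)^\top\phi/R$ has norm at most one. Expanding the update, before any reset, gives $V_{t+1}\le V+Y$, where
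$$Y=-\frac q{4d}V+\Big(1-\frac q{4d}\Big)X,\qquad X=q\|\xi\|^2-2\langle\xi,\bar U\rangle+\|\bar U\|^2.$$

Lemma 3 gives
$$\langle\xi,\mathbb EU\rangle\ge q\|\xi\|^2-\frac q{32d},\qquad\mathbb E\|U\|^2\le q\beta.$$
The clipping radius is $1/(4\lambda)$, so $\|U-\bar U\|\le\lambda\|U\|^2$. Hence $\mathbb EX\le q(1/(16d)+3\lambda\beta)$.

Moreover, $|Y|\le\frac54q+\frac52\|\bar U\|\le1/\lambda$. Since $q\le\beta$, this also gives $\mathbb EY^2\le16q\beta$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\lambda Y}\le1+\lambda q\Big(-\frac V{4d}+\frac1{16d}+19\lambda\beta\Big)\le1+\frac{\lambda q}{4d}\Big(\frac12-V\Big).$$
Since $xe^{-x}\le1$ for all real $x$,
$$\mathbb Ee^{\lambda V_{t+1}}\le e^{\lambda V}+\frac q{4d}e^{\lambda/2}.$$

Stop when $V$ first exceeds one or the epoch ends. By (12) and Markov's inequality, $V$ exceeds one with probability at most $(1+2^{k-1})e^{-\lambda/2}\le2^ke^{-4k}$. Call an epoch bad if $V$ exceeds one during it. By Borel–Cantelli there are almost surely finitely many bad epochs. If $H=H_0$, there are none with probability at least $0.96$.

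*Step 3: errors of Stage 1.* In a good epoch, both cases in the definition of $\zeta_t$ give
$$\|\zeta_t-z_t\|^2\le\min\{1,R_t^2\}\kappa^2(1+\|w_{t+1}\|)^2\le2Hk^2q_t\kappa^2(1+\|w_{t+1}\|)^2.$$
Divide the last expression by $\mu_t$ and sum over all times. By (12), the expectation is at most
$$32H\kappa^2\sigma^2d\sum_{k\ge1}k^22^{-(k-1)\delta}=O(H\kappa^2\sigma^2d/\delta^3).$$
A bad epoch contributes a finite error, because $\|\zeta_t-z_t\|\le2D\|\phi_t\|$ and $r_t$ is bounded within each epoch. Thus
$$\Xi:=4D^2+\sum_t\|\zeta_t-z_t\|^2/\mu_t$$
is almost surely finite. For $H=H_0$, Markov's inequality gives the polynomial bound.

*Step 4: linear WLS.* Let $W_t=\|P_t^{-1/2}(\theta^*-\hat\theta_t)\|_F^2$ and $\iota_t=\zeta_t-\hat\theta_t^\top\phi_t$. Expanding the update and using $\theta^*\in\Theta_0$ gives
$$W_{t+1}+\frac{\|\iota_t\|^2}{\mu_t+\phi_t^\top P_t\phi_t}\le W_t+\frac{\|\zeta_t-z_t\|^2}{\mu_t}.$$
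Hence both $W_t$ and the sum of the fractions on the left are at most $\Xi$. This proves (ii). It also proves (iii), since $P_{t+1}^{-1}\succeq\mu_t^{-1}\sum_{s\le t}\phi_s\phi_s^\top$.

Telescoping $\operatorname{tr}P_t$ gives $\sum_t\|P_t\phi_t\|^2/(\mu_t+\phi_t^\top P_t\phi_t)\le d$. By Cauchy–Schwarz, the increments $\theta'-\hat\theta_t$ have total Frobenius length at most $\sqrt{d\Xi}$. Between two projections their length exceeds $\varrho$. So there are finitely many projections, and (i) follows. ∎

**Approximate inversion.** Apply the extragradient method of Korpelevich (1976) to $g=f-x_{t+1}$, starting at zero:
$$\bar z=z-\frac{g(z)}{2\kappa},\qquad z^+=z-\frac{g(\bar z)}{2\kappa}.$$
If $z^\circ$ is the zero of $g$, then
$$\|z^+-z^\circ\|^2=\|z-z^\circ\|^2-\frac{\langle g(\bar z),\bar z-z^\circ\rangle}\kappa+\frac{\|g(\bar z)-g(z)\|^2-\|g(z)\|^2}{4\kappa^2}.$$
By (2) and (7), the squared distance contracts by a factor of at most $1+9\epsilon/(4\kappa)-3/(16\kappa^4)\le1-1/(8\kappa^4)$. This gives the count in Section 4.1.

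## F Proof of Theorem 5

All statements below hold almost surely. We use the following consequence of Theorem 2.8 of Chen and Guo (1991). If $\xi_s$ are martingale differences with bounded conditional variances and $g_s$ is predictable, then
$$\sum_{s\le t}g_s\xi_s^\top=O\Big(1+\Big(\sum_{s\le t}\|g_s\|^2\Big)^{2/3}\Big).\tag{13}$$
The martingale strong law and Assumption 3(d) give $\sum_{s\le t}\|w_s\|^2=O(t)$ and $\sum_{s\le t}w_sw_s^\top\succeq(\sigma_0-o(1))tI$.

*Stability.* This step follows the argument of Zhang et al. Let $\bar\theta=[\bar A,\bar B]^\top\in\Theta$ be the limit of $\hat\theta_t$. Since $P_t\preceq I$, parts (i) and (ii) of Theorem 4 imply
$$\sum_{s\le t}\|(\theta^*-\bar\theta)^\top\phi_s\|^2=o(r_t)+O(1).$$
Write $x_{s+1}=f(\bar Ax_s+\bar B\pi_{\bar\theta}(x_s))+\bar w_{s+1}$. Then
$$\|\bar w_{s+1}-w_{s+1}\|\le\kappa\|(\theta^*-\bar\theta)^\top\phi_s\|+\kappa\|\bar B\|\big(L_\pi\|\hat\theta_s-\bar\theta\|\|x_s\|+\sqrt m\big).$$
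Assumption 3(b) and $\|u_s\|=O(1+\|x_s\|)$ give $r_t=o(r_t)+O(t)$. Hence $r_t=O(t)$.

*Excitation.* Applying (13) to $x_s=f(z_{s-1})+w_s$ gives $\sum_{s\le t}x_sx_s^\top\succeq\sigma_0tI/2$ for large $t$. For a unit vector $(a,c)$, the sum $\Sigma_t=\sum_{s\le t}(a^\top x_s+c^\top u_s)^2$ therefore satisfies
$$\Sigma_t\ge\sigma_0\|a\|^2t/4-\|c\|^2r_t.$$
Summation by parts gives $\sum_{s\le t}(s+1)^{-1/2}(1+\|x_s\|^2)=O(\sqrt t)$. By (13), the cross terms between the probing signal and $(x_s,\pi_{\hat\theta_s}(x_s))$ are $O(t^{1/3})$. The probing signal has Gram matrix $2\sqrt t\,I+o(\sqrt t)$. Thus, uniformly in $(a,c)$,
$$\Sigma_t\ge2\|c\|^2\sqrt t-o(\sqrt t).$$
Use the first bound for small $\|c\|$ and the second otherwise. The smallest eigenvalue of $\sum_{s\le t}\phi_s\phi_s^\top$ is then at least a positive multiple of $\sqrt t$ for large $t$. Theorem 4(iii) gives the estimation rate.

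*Tracking.* Put $\Delta_s=u_s-\pi_{\theta^*}(x_s)$. Assumption 3(a), the estimation rate and summation by parts give
$$\sum_{s\le t}\|\Delta_s\|^2=O\big(\sqrt t(\log t)^{1+\delta}\big).$$
Compare the reference dynamics restarted from $x_s$ at successive times $s$. Telescoping and Assumption 3(c) give
$$\|x_t-x_t^*\|\le c_0\kappa\|B^*\|\sum_{s<t}\rho_0^{t-1-s}\|\Delta_s\|.$$
Also $\|u_t-u_t^*\|\le\|\Delta_t\|+L_\pi\|x_t-x_t^*\|$. Young's convolution inequality yields $tJ_t=O(\sum_{s\le t}\|\Delta_s\|^2)$. ∎
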